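# The smallest block size for sliced inverse regression on a heterogeneous data stream

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data arrive in $T$ independent blocks, each made of $n$ i.i.d. observations of a response and a $p$-dimensional regressor. The blocks share an EDR (Effective Dimension Reduction) subspace of known dimension $K$. The link function and the distribution of the regressor may change at every block. We assume bounded fourth moments, covariance eigenvalues bounded below, a fixed number of slices, and a rank-$K$ signal for SIR (Sliced Inverse Regression) that is bounded below on average.

We prove that $2K+3$ observations per block suffice, whatever $p$. The minimax risk is then of order $\min\{1,p/(nT)\}$, as for one i.i.d. sample of size $nT$. A spectral estimator built from determinants attains this rate in polynomial time when $nT\gtrsim p\log^2p$.

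If one only assumes that the SIR directions of each block lie in the common subspace, the value $2K+3$ is sharp: with $2K+2$ observations, no estimator is uniformly consistent. Under the index model with the linearity condition, it remains sharp for $K=1,2$, and is within one of the optimum for $K\ge3$. For the single index model, five observations per block are thus necessary and sufficient.

**Keywords:** Sliced Inverse Regression (SIR), data stream, incidental parameters, minimax rate, identifiability

## 1 Introduction

Sliced inverse regression (Li, 1991) estimates the subspace $E$ spanned by the columns of a $p\times K$ matrix $B$, when a response $Y$ depends on $X\in\mathbb R^p$ only through $B'X$. For data arriving by blocks, we consider in block $t$ the model

$$Y=f_t(B'X,\varepsilon),\qquad \varepsilon\text{ independent of }X, \tag{1}$$

with the linearity condition

$$\text{(LC)}\qquad \mathbb E(X\mid B'X)\text{ is an affine function of }B'X.$$

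Only $E$ is common to the blocks. The link $f_t$, the mean $\mu_t$, the covariance matrix $\Sigma_t$ and the shape of the distribution of $X$ are specific to each block.

Chavent et al. (2014) run SIR in each block and combine the resulting directions. Their method, SIRds, needs more than $p$ observations per block, and its theory lets the block size grow with a fixed number of blocks. In a stream, it is rather the number of blocks that grows.

Pooling small blocks is no remedy when the stream is heterogeneous. Let $Y=\mathbf 1\{\beta'X>0\}$, and let $X$ alternate between $\mathcal N(0,\Sigma_1)$ and $\mathcal N(0,\Sigma_2)$. With $\sigma_j^2=\beta'\Sigma_j\beta$, pooled SIR converges to the direction of

$$(\Sigma_1+\Sigma_2)^{-1}(\Sigma_1\beta/\sigma_1+\Sigma_2\beta/\sigma_2).$$

This is collinear with $\beta$ only if $\sigma_1=\sigma_2$ or if $\Sigma_1\beta$ and $\Sigma_2\beta$ are collinear.

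We therefore ask how large a block must be for $E$ to be estimable at all, and what heterogeneity then costs. This is an incidental parameter problem (Neyman and Scott, 1948), in which each block brings a new covariance matrix and a new unknown function. Under the assumptions of Section 2.1, the critical block size does not depend on $p$. It equals five for one index, seven for two indices, and $2K+2$ or $2K+3$ in general. From $2K+3$ observations on, heterogeneity costs only a constant factor in the minimax risk.

Dimension reduction across a fixed number of large subpopulations was studied by Chiaromonte et al. (2002), Ni and Cook (2006) and Chavent et al. (2011). The closest setting to ours is that of Xu et al. (2022), who allow different links at different nodes and aggregate local results. Nghiem and Hui (2024) treat small clusters through a parametric random effects model. For i.i.d. data, minimax rates for SIR are given by Lin et al. (2021). In panel data, two observations per unit can suffice when all links are monotone in the same sense (Manski, 1987). We know of no earlier estimator shown to be consistent for blocks of bounded size with unrestricted links and block-specific covariances.

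Section 2 introduces the estimator and studies it for fixed $p$. Section 3 extends it to large $p$. Section 4 gives the minimax rate and the lower bounds on the block size, and Section 5 concludes. The proofs are in the Appendix.

## 2 A determinantal SIR estimator for data stream: SIRdet

### 2.1 Recall on SIR in block $t$

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $P_W$ for the orthogonal projector onto $W$. We take $p\ge K+1$ and $B'B=I_K$.

Fix $H\ge K+1$ slices, and let $h(Y)\in\mathbb R^H$ be the vector of their indicators. In block $t$, let $C_t=\operatorname{Cov}(X,h(Y))$. This $p\times H$ matrix has the same column space as the usual SIR matrix $\mathbb V(\mathbb E(X\mid h(Y)))$. Let $q_t$ be the product of the $K$ largest eigenvalues of $C_tC_t'$. A block is called *informative* if $q_t>0$.

For a constant $\lambda\in(0,1]$, we use the following assumptions.

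- **(A1)** The blocks are independent, and each consists of $n$ i.i.d. observations.
- **(A2)** In each block, $\Sigma_t\succeq\lambda I_p$ and $\mathbb E\{v'(X-\mu_t)\}^4\le1$ for all unit vectors $v$.
- **(A3)** In each block, the columns of $\Sigma_t^{-1}C_t$ belong to $E$.
- **(A4)** $T^{-1}\sum_{t=1}^Tq_t\ge\lambda$.

The bound 1 in (A2) fixes the unit of $X$. It gives $\|\Sigma_t\|\le1$, $\|C_t\|_F\le1$ and $q_t\le1$. Model (1) and (LC) imply (A3) (Li, 1991). Assumption (A4) is the usual coverage condition, required only on average.

The loss of a $K$-dimensional subspace $F$ is

$$\ell(F,E)=\tfrac12\|P_F-P_E\|_F^2=\|(I_p-P_F)B\|_F^2 .$$

Thus $1-\ell/K$ is the proximity measure of Chavent et al. (2014). Unless stated otherwise, the positive constants $c,C,C_0$ depend only on $K,H,\lambda$.

### 2.2 Population and sample versions of SIRdet

Consider first one index $\beta$. Let $\gamma$ be a column of $C_t$ and $a$ any vector. Since $\gamma$ and $\Sigma_t\beta$ are collinear,

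$$(a'\gamma)\,\{(a'\gamma)\Sigma_t-\gamma a'\Sigma_t\}\,\beta=0 .$$

The entries of the matrix in braces are $2\times2$ determinants of covariances, which can be estimated without bias from three observations. The factor $a'\gamma$ prevents blocks with opposite links from cancelling, and costs two more observations. The equation is linear in $\beta$ and can be averaged over the blocks.

**Population version.** For a set $J$ of $K$ slices, let $C_{t,J}$ and $h_J$ consist of the corresponding columns of $C_t$ and entries of $h$. For $p\times K$ matrices $A,\tilde A$, define

$$D_t(A,J)=\det(A'C_{t,J})\,\Sigma_t-C_{t,J}\operatorname{adj}(A'C_{t,J})A'\Sigma_t,$$

$$M_t(A,\tilde A)=\sum_{|J|=K}\det(A'C_{t,J})\,D_t(\tilde A,J), \tag{2}$$

where $\operatorname{adj}$ denotes the adjugate.

Let $W$ be a subspace of dimension at least $K$, and let the columns of $O$ be an orthonormal basis of $W$. We denote by $\mathbb M_t(W)$ the vertical stack of the matrices $M_t(O_I,O_{\tilde I})$, where $I,\tilde I$ run over all sets of $K$ columns of $O$.

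**Sample version.** Suppose $n\ge2K+3$. Cut each block into $\lfloor n/(2K+3)\rfloor$ groups of $2K+3$ observations. The total number $N$ of groups satisfies $nT/(4K+6)\le N\le nT$. We attach to group $i$ the population quantities of its block.

For a vector-valued function $\varphi$ of $(X,Y)$, consider the rows $(1,\varphi(X_j,Y_j)')$ in a group. Let $\Delta_1[\varphi]$ be the determinant of the first $K+1$ rows when $\varphi$ has $K$ entries. Let $\Delta_2[\varphi]$ be the determinant of the last $K+2$ rows when $\varphi$ has $K+1$ entries. Define the $p\times p$ matrix $\widehat M_i(A,\tilde A)$ by

$$v'\widehat M_i(A,\tilde A)\,b=\sum_{|J|=K}\frac{\Delta_1[A'X]\,\Delta_1[h_J]}{(K+1)!}\cdot\frac{\Delta_2[\tilde A'X,v'X]\,\Delta_2[h_J,b'X]}{(K+2)!}. \tag{3}$$

The stack $\widehat{\mathbb M}_i(W)$ is defined accordingly. Put $L=\binom HK$ and $\kappa=L\,(K+1)!\,(K+2)!$.

**Theorem 1.** *Assume (A1)–(A3) and $n\ge2K+3$.*

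*(i) $M_t(A,\tilde A)B=0$ for all $A,\tilde A$.*

*(ii) $M_t(B,B)$ is symmetric and $M_t(B,B)\succeq\lambda^{2K+1}q_t\,(I_p-P_E)$.*

*(iii) $\widehat M_i(A,\tilde A)$ is unbiased for $M_i(A,\tilde A)$. If $v$, $b$ and the columns of $A,\tilde A$ have norm at most one, then $\mathbb E\{v'\widehat M_i(A,\tilde A)b\}^2\le\kappa^2$.*

*(iv) Under (A4), the kernel of $\sum_t\mathbb M_t(W)$ equals $E$ for every subspace $W\supseteq E$.*

Determinant weights were used to remove the bias of matrix inversion by Dereziński and Mahoney (2019). Moment equations free of incidental parameters are a classical tool for panel data, see Bonhomme (2012).

### 2.3 Asymptotic results

The SIRdet estimator $\widetilde E$ is spanned by the right singular vectors associated with the $K$ smallest singular values of $\sum_i\widehat{\mathbb M}_i(\mathbb R^p)$. The sum is updated as each block arrives, and the block can then be discarded. No covariance matrix is inverted, and $\lambda$ need not be known.

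**Theorem 2.** *Let $n\ge2K+3$.*

*(i) Under (A1)–(A4), $\;\mathbb E\,\ell(\widetilde E,E)\le4\kappa^2p^2\binom pK^2\lambda^{-4K-4}/N$.*

*(ii) Fix $n$ and $p$. Suppose the block distributions are drawn i.i.d. from a prior on distributions satisfying (A2) and (A3), with $\mathbb Eq_1>0$, and that (A1) holds given these distributions. Let $\mathbb M$ be the prior mean of $\mathbb M_1(\mathbb R^p)$ and $\mathbb M^+$ its Moore–Penrose inverse. Then, as $T\to\infty$,*

$$\sqrt T\,(P_{\widetilde E}-P_E)\longrightarrow_d-\mathbb M^+\Xi P_E-(\mathbb M^+\Xi P_E)',$$

*where $\Xi$ is centered Gaussian with the covariance of the average of the $\widehat{\mathbb M}_i(\mathbb R^p)$ over one block.*

## 3 Extension to large dimension

### 3.1 A three-step version

The dependence on $p$ in Theorem 2 is poor because the stack is large. We now replace $\mathbb R^p$ by a subspace of bounded dimension that nearly contains $E$. Put

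$$a=\lambda^{2K+1}/16,\qquad g=a\lambda,\qquad d_1=\lceil2K^2/a\rceil,\qquad d_2=\lceil4L^2/g^2\rceil .$$

Give each group an independent uniform label in $\{1,2,3\}$. For $p\times p$ matrices $G_i$, define the truncated average

$$\operatorname{Ave}_j(G)=\frac1N\sum_{i\text{ with label }j}G_i\,\mathbf 1\{\|G_i\|_F\le\kappa\sqrt{pN}\}.$$

For a stack, it is applied to each $p\times p$ component.

1. In group $i$, put $\widehat C_{jk}=(X_j-X_k)(h(Y_j)-h(Y_k))'/2$, and let $G_i$ be the symmetric part of $\widehat C_{12}\widehat C_{34}'$. Let $W_1$ be spanned by the $d_1$ leading eigenvectors of $\operatorname{Ave}_1(G)$.
2. Let $W_2$ be spanned by the right singular vectors associated with the $d_2$ smallest singular values of $\operatorname{Ave}_2(\widehat{\mathbb M}(W_1))$.
3. Let $\widehat E$ be spanned by the right singular vectors associated with the $K$ smallest singular values of $\operatorname{Ave}_3(\widehat{\mathbb M}(W_2))$.

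When $d_j\ge p$, we take $W_j=\mathbb R^p$.

Step 1 is the split-sample subspace estimate used for mixed linear regression by Kong et al. (2020). Here $W_1$ need not be close to containing $E$, because the subspaces $\Sigma_tE$ vary. Its role is to provide a matrix $A$ for which the average of the $M_t(A,A)$ is a positive definite matrix plus a term of bounded Frobenius norm. Such a matrix has only a bounded number of small singular values, so Step 2 can locate $E$.

**Theorem 3.** *Assume (A1)–(A4), $n\ge2K+3$ and $N\ge C_0\,p\log^2(ep)$. Then*

$$\mathbb E\,\ell(\widehat E,E)\le C\,\frac p{nT}.$$

### 3.2 Computational complexity and data storage

For fixed $K,H,\lambda$, the estimator $\widehat E$ needs $O(nTp^2)$ operations and three spectral decompositions of cost $O(p^3)$. It reads the data three times and accumulates a bounded number of $p\times p$ matrices.

One pass suffices if $q_t\ge\lambda$ in every block and $N$ is known. Let $N_0=\lceil C_0\,p\log^2(eN)\rceil$ and suppose $N\ge2N_0$. Store the first $N_0$ groups and run Steps 1 and 2 on them, with $N_0$ in place of $N$. Then run Step 3 on all later groups as they arrive. The bound of Theorem 3 still holds, and the storage is $O(p^2\log^2N)$.

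## 4 The smallest block size

Let $\mathcal S$ be the class of streams satisfying (A1)–(A4) for some $E$ of dimension $K$. Let $\mathcal M\subset\mathcal S$ consist of those in which every block also satisfies (1) and (LC). For either class $\mathcal C$, define

$$R(\mathcal C)=\inf_{\widehat F}\ \sup_{\mathcal C}\ \mathbb E\,\ell(\widehat F,E).$$

The infimum is over all estimators, possibly randomized, with no limit on time or storage. In the next two theorems $\lambda\le\lambda_0$, where $\lambda_0>0$ depends only on $K$. This restriction is used only for the lower bounds.

**Theorem 4.** *If $n\ge2K+3$, then for all $T\ge1$ and $p\ge K+1$,*

$$c\min\Big\{1,\frac p{nT}\Big\}\le R(\mathcal M)\le R(\mathcal S)\le C\min\Big\{1,\frac p{nT}\Big\}.$$

*The lower bound already holds when all blocks have the same distribution.*

**Theorem 5.** *Let $p\ge K+1$.*

*(i) If $n\le2K+2$, then $R(\mathcal S)\ge1/4$ for every $T$.*

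*(ii) If $n\le2K+1$, then $R(\mathcal M)\ge1/4$ for every $T$.*

*(iii) If $K\in\{1,2\}$ and $n\le2K+2$, then $R(\mathcal M)\ge1/16$ for every $T\ge12$.*

*Parts (i) and (ii) hold even if $q_t\ge\lambda$ in every block. Parts (ii) and (iii) hold even if $E$ is required to be the smallest dimension reduction subspace in every block.*

The proof constructs two priors on the block distributions, with different subspaces $E$, under which a block has exactly the same law.

## 5 Concluding remarks

Under (A1)–(A4), the block size needed to estimate a common EDR subspace is governed by $K$ and not by $p$. For the single index model, the minimax risk stays bounded away from zero with four observations per block. With five, it has the same order as for i.i.d. data.

Several points are not settled here. For $K\ge3$, the case $n=2K+2$ is open in the class $\mathcal M$. The example for Theorem 5(iii) contains non-informative blocks, which (A4) permits. Narrower classes, such as Gaussian regressors, may allow smaller blocks. The constants $d_1,d_2$ were chosen for the proof and are too large for practical use. Finally, $E$ is assumed not to change along the stream.

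## Appendix: Proofs

We use the following consequence of the Cauchy–Binet formula and Hadamard's inequality. For matrices $P,Q$ of the same size, with columns $P_k,Q_k$,

$$|\det(P'Q)|\le\prod_k\|P_k\|\,\|Q_k\|. \tag{4}$$

**PROOF OF THEOREM 1.** (i) The formula for a bordered determinant gives

$$v'D_t(A,J)\,b=\det\big([A,v]'\,[C_{t,J},\Sigma_tb]\big). \tag{5}$$

If $b\in E$, the $K+1$ columns of $[C_{t,J},\Sigma_tb]$ lie in the $K$-dimensional space $\Sigma_tE$. Hence (5) vanishes.

(ii) Drop the index $t$. By (A3), $C=\Sigma B(B'\Sigma B)^{-1}B'C$. Substituting in (2) and using Cauchy–Binet,

$$M(B,B)=\det(B'CC'B)\,\{\Sigma-\Sigma B(B'\Sigma B)^{-1}B'\Sigma\}.$$

The quadratic form of the matrix in braces at $b$ is $\min_{e\in E}(b-e)'\Sigma(b-e)$, which is at least $\lambda\|(I_p-P_E)b\|^2$.

For $x=\Sigma Bz$, we have $\|B'x\|\ge\lambda\|z\|\ge\lambda\|x\|$. So the $K$ singular values of $B'C$ are at least $\lambda$ times the $K$ largest ones of $C$, and

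$$\det(B'CC'B)\ge\lambda^{2K}q. \tag{6}$$

(iii) Let $\varphi,\psi$ have $r$ entries each. Form the determinants with rows $(1,\varphi')$ and $(1,\psi')$ from the same $r+1$ i.i.d. observations. Expanding both determinants gives Andréief's identity:

$$\mathbb E\,\Delta[\varphi]\Delta[\psi]=(r+1)!\,\det\mathbb E\{(1,\varphi')'(1,\psi')\}=(r+1)!\,\det\operatorname{Cov}(\varphi,\psi).$$

The two fractions in (3) are independent. Their means are $\det(A'C_J)$ and, by (5), $v'D(\tilde A,J)b$. This proves unbiasedness.

The determinants do not change when $X$ is centered. The product $\Delta[\varphi]\Delta[\psi]$ then expands into $(r+1)!^2$ terms. Each term is a product of independent factors of $L^2$ norm at most one, by (A2) and Cauchy–Schwarz. The two fractions thus have $L^2$ norms at most $(K+1)!$ and $(K+2)!$. Summing over $J$ gives $\kappa$.

(iv) By (5), $M_t(A,\tilde A)$ is multilinear and alternating in the columns of each argument. If $A=OR$ and $R_I$ consists of the rows of $R$ indexed by $I$, then

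$$M_t(A,A)=\sum_{I,\tilde I}\det R_I\,\det R_{\tilde I}\;M_t(O_I,O_{\tilde I}),\qquad \sum_I(\det R_I)^2=\det(A'A).$$

Let $\bar M$ and $\bar{\mathbb M}$ be the same linear combination of the $M_t$ and of the $\mathbb M_t$. If the columns of $A$ lie in $W$ and have norm at most one, Cauchy–Schwarz gives

$$\|\bar{\mathbb M}(W)b\|\ge\|\bar M(A,A)b\|\quad\text{for all }b. \tag{7}$$

Take $A=B$ and use (i) and (ii). □

**PROOF OF THEOREM 2.** (i) Let $\widehat{\mathbb M}=N^{-1}\sum_i\widehat{\mathbb M}_i(\mathbb R^p)$, $\bar{\mathbb M}=\mathbb E\widehat{\mathbb M}$ and $\Psi=\widehat{\mathbb M}-\bar{\mathbb M}$. By Theorem 1 and (7), $\bar{\mathbb M}B=0$ and $\|\bar{\mathbb M}b\|\ge\lambda^{2K+2}\|(I_p-P_E)b\|$.

An orthonormal basis $\tilde B$ of $\widetilde E$ satisfies $\|\widehat{\mathbb M}\tilde B\|_F\le\|\widehat{\mathbb M}B\|_F\le\|\Psi\|_F$. Therefore

$$\lambda^{2K+2}\,\ell(\widetilde E,E)^{1/2}\le\|\bar{\mathbb M}\tilde B\|_F\le2\|\Psi\|_F .$$

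The matrix $\Psi$ has $p^2\binom pK^2$ centered entries, each of variance at most $\kappa^2/N$.

(ii) The block averages are i.i.d. with finite variance, so $\sqrt T(\widehat{\mathbb M}-\mathbb M)\to_d\Xi$. As above, $\ker\mathbb M=E$. The eigenprojector of $\mathbb M'\mathbb M$ for its $K$ smallest eigenvalues is therefore differentiable at $\mathbb M$.

Its derivative in the direction $\Psi$ is $-(\mathbb M'\mathbb M)^+(\mathbb M'\Psi+\Psi'\mathbb M)P_E$ plus the transpose of this matrix. Since $\mathbb MP_E=0$, the first term equals $-\mathbb M^+\Psi P_E$. The Delta method concludes. □

The next lemma is a standard truncation argument; see Minsker (2018) for related estimators.

**Lemma 1.** *Let $G_1,\dots,G_N$ be independent $p\times p$ matrices with $\mathbb E(v'G_ib)^2\le\kappa^2$ for all unit $v,b$. Put $\bar G=N^{-1}\sum_i\mathbb EG_i$ and $r=\sqrt{N/p}$.*

*(a) Let $\widehat G=N^{-1}\sum_iG_i\mathbf 1\{\|G_i\|_F\le\kappa\sqrt{pN}\}$. For every unit $b$ and every $x\ge\kappa/r$,*

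$$\mathbb E\|(\widehat G-\bar G)b\|^2\le2\kappa^2/r^2,\qquad \mathbb P(\|\widehat G-\bar G\|>2x)\le2p\,e^{-xr/(4\kappa)} .$$

*(b) There is an estimator $\check G$ with $\|\check G-\bar G\|\le52\kappa/r$ with probability at least $1-e^{-p}$.*

*Proof.* (a) Since $\mathbb E\|G_i\|_F^2\le\kappa^2p^2$, truncation has probability at most $r^{-2}$. By Cauchy–Schwarz, $\|\mathbb E\widehat G-\bar G\|\le\kappa/r$. The total variance of $\widehat Gb$ is at most $\kappa^2p/N$, which gives the first bound.

For independent centered $p\times p$ matrices $S_i$ of norm at most $\rho$, the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) states that

$$\mathbb P\Big(\Big\|\sum_iS_i\Big\|\ge x\Big)\le2p\exp\Big(-\frac{x^2/2}{\sigma^2+\rho x/3}\Big),$$

where $\sigma^2$ bounds $\|\sum_i\mathbb ES_iS_i'\|$ and $\|\sum_i\mathbb ES_i'S_i\|$. For $\widehat G-\mathbb E\widehat G$ we may take $\rho=2\kappa/r$ and $\sigma^2=\kappa^2/r^2$. This gives the second bound.

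(b) Take a $1/4$-net of the unit sphere with at most $9^p$ points. For $v,b$ in the net, let $m(v,b)$ be the mean of the $v'G_ib$ clipped to $[-\kappa r,\kappa r]$. Its bias is at most $\kappa/r$. By the scalar Bernstein inequality, it deviates from its mean by more than $12\kappa/r$ with probability at most $2e^{-8p}$.

With probability at least $1-e^{-p}$, all the errors are therefore at most $13\kappa/r$. Let $\check G$ minimize $\max|v'\check Gb-m(v,b)|$ over the net. On that event, $|v'(\check G-\bar G)b|\le26\kappa/r$ on the net, and the operator norm is at most twice this. □

**PROOF OF THEOREM 3.** Write $\langle\cdot\rangle_j$ for $N^{-1}$ times the sum over the groups with label $j$. Put $\Gamma=N^{-1}\sum_iC_iC_i'$, where the sum is over all groups. For $j=2,3$, let $\bar{\mathbb M}_j=\langle\mathbb M(W_{j-1})\rangle_j$, and let $\widehat{\mathbb M}^{(j)}$ be its estimate in Step $j$. Consider the event

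$$\begin{gathered}\langle q\rangle_2\ge\frac\lambda4,\qquad\langle q\rangle_3\ge\frac\lambda4,\qquad\Big\|\operatorname{Ave}_1(G)-\frac\Gamma3\Big\|\le\frac a{12K^2},\\ \|\widehat{\mathbb M}^{(2)}-\bar{\mathbb M}_2\|\le\frac{g^2}{4KL},\qquad\|\widehat{\mathbb M}^{(3)}-\bar{\mathbb M}_3\|\le g .\end{gathered} \tag{8}$$

*Probability of (8).* By Hoeffding's inequality, each of the first two conditions fails with probability at most $e^{-N\lambda^2/72}$.

For the third, apply Lemma 1(a) to the matrices $\mathbf 1\{i\text{ has label }1\}\,G_i$. Their means are $C_iC_i'/3$, and $\mathbb E(v'G_ib)^2\le1$ for unit $v,b$.

For the last two, condition on all labels and on the data used in earlier steps. This fixes $W_{j-1}$. By Theorem 1(iii), Lemma 1(a) applies to each of the at most $\binom{d_{j-1}}K^2$ components of the stack.

With $r=\sqrt{N/p}$, the event (8) thus fails with probability at most $Cpe^{-cr}+2e^{-cN}$. If $C_0$ is large, then $pe^{-cr}\le e^{-cr/2}\le C/r^2$. So the failure probability is at most $Cp/N$.

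We now work on (8). If $W_1$ or $W_2$ equals $\mathbb R^p$, the bounds below on its orthogonal complement are trivial.

*Step 1.* Since $\operatorname{tr}\Gamma\le1$, the $(d_1+1)$th largest eigenvalue of $\Gamma$ is at most $1/d_1$. By Weyl's inequality and (8), every unit vector $x\perp W_1$ satisfies

$$x'\Gamma x\le\frac1{d_1}+\frac a{2K^2}\le\frac a{K^2}.$$

Let $A=P_{W_1}B$. Since $\langle CC'\rangle_2\preceq\Gamma$, we get $\langle\|(B-A)'C\|_F^2\rangle_2\le a/K$.

For a $K\times H$ matrix $Q$, let $\omega(Q)$ be the vector of its $K\times K$ minors. It is multilinear in the rows of $Q$, and its norm is at most the product of their norms. Replacing one row at a time,

$$\|\omega(B'C_i)-\omega(A'C_i)\|^2\le K\,\|(B-A)'C_i\|_F^2 .$$

By (6) and (8), $\langle\|\omega(B'C)\|^2\rangle_2\ge4a$. The triangle inequality then gives

$$\langle\|\omega(A'C)\|^2\rangle_2\ge(2\sqrt a-\sqrt a)^2=a. \tag{9}$$

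*Step 2.* By (2), $\langle M(A,A)\rangle_2=S-R$, where

$$S=\langle\|\omega(A'C)\|^2\,\Sigma\rangle_2,\qquad R=\Big\langle\sum_J\det(A'C_J)\,C_J\operatorname{adj}(A'C_J)A'\Sigma\Big\rangle_2 .$$

By (9), $S\succeq gI_p$. Moreover $\|R\|_F\le L$, because $\|C_J\|_F\le1$ and all other factors have operator norm at most one.

Suppose that $\|(S-R)b\|<g\|b\|/2$ for all nonzero $b$ in some subspace. Then $\|Rb\|>g\|b\|/2$ on that subspace, so its dimension is at most $4L^2/g^2\le d_2$. By (7), the $(d_2+1)$th smallest singular value of $\bar{\mathbb M}_2$ is therefore at least $g/2$. By (8), that of $\widehat{\mathbb M}^{(2)}$ is at least $g/4$.

For a unit vector $b\in E$ we have $\bar{\mathbb M}_2b=0$, and hence

$$\|(I_p-P_{W_2})b\|\le\frac4g\|\widehat{\mathbb M}^{(2)}b\|\le\frac g{KL}. \tag{10}$$

*Step 3.* Now let $A=P_{W_2}B$. Change the $2K$ columns in the arguments of $M_i(B,B)$ one at a time. By (4), (5) and (10),

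$$\|M_i(A,A)-M_i(B,B)\|\le2KL\cdot\frac g{KL}=2g .$$

Theorem 1(ii) and (8) give $\langle M(B,B)\rangle_3\succeq4g(I_p-P_E)$. By (7) and (8), $\|\widehat{\mathbb M}^{(3)}b\|\ge g\|b\|$ for every $b\perp E$. The $(K+1)$th smallest singular value of $\widehat{\mathbb M}^{(3)}$ is thus at least $g$, and

$$\ell(\widehat E,E)\le g^{-2}\|\widehat{\mathbb M}^{(3)}B\|_F^2=g^{-2}\|(\widehat{\mathbb M}^{(3)}-\bar{\mathbb M}_3)B\|_F^2. \tag{11}$$

By Lemma 1(a), applied conditionally as above, the right side has expectation at most $Cp/N$. Outside (8) we use $\ell\le K$. This proves the theorem.

For the one-pass version, the conditions of (8) that concern Steps 1 and 2 fail with probability at most $Cpe^{-c\sqrt{N_0/p}}+e^{-cN_0}$. This is at most $Cp/N$ for large $C_0$. Step 3 uses only (10) and $\langle q\rangle_3\ge\lambda/4$, and the latter now holds surely. □

In the remaining proofs, the values $0,\dots,K$ of $Y$ stand for points in $K+1$ different slices, and $e_1,e_2,\dots$ are coordinate vectors.

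**PROOF OF THEOREM 4.** *Upper bound.* Theorem 3 covers $N\ge C_0p\log^2(ep)$. For a large constant $C_1$, the bound $\ell\le K$ covers $N\le C_1p$.

In between, replace the truncated averages by the estimators of Lemma 1(b), symmetrized in Step 1. With probability at least $1-Ce^{-p}-2e^{-cN}$, all estimation errors in (8) are at most $C\sqrt{p/N}$, and (8) holds if $C_1$ is large enough. Then (11) gives $\ell\le Cp/N$. In this range $e^{-p}\le C/\log^2(ep)\le C'p/N$, which completes the bound.

*Lower bound.* Let $m=p-K$, and choose $\phi\in(0,\pi/2)$ with $\sin^2\phi=\frac12\min\{1,m/(nT)\}$. For $\tau\in\{-1,1\}^m$, let $B_\tau$ have columns $e_1,\dots,e_{K-1}$ and

$$\cos\phi\;e_K+\frac{\sin\phi}{\sqrt m}\sum_{j=1}^m\tau_je_{K+j}.$$

In every block, let $Y$ be uniform on $\{0,\dots,K\}$ and $X=(B_\tau e_Y+\xi)/3$. Here $e_Y\in\mathbb R^K$, $e_0=0$, and $\xi\sim\mathcal N(0,I_p)$ is independent of $Y$.

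The component of $X$ orthogonal to $B_\tau$ is independent of $(B_\tau'X,Y)$, so (1) and (LC) hold. So do (A2) and (A4) if $\lambda_0$ is small enough.

Changing one sign $\tau_j$ changes the law of the stream by a Kullback–Leibler divergence of at most $nT\sin^2\phi/m\le1/2$. By Pinsker's inequality, under the uniform prior on $\tau$, any guess of $\tau_j$ is wrong with probability at least $1/4$.

The entry $(K,K+j)$ of $P_E$ is $\tau_j\cos\phi\sin\phi/\sqrt m$. An estimate of this entry without the correct sign contributes at least $\cos^2\phi\sin^2\phi/m$ to the loss. The risk is therefore at least $\sin^2\phi/8$. Since $m\ge p/(K+1)$, the result follows. □

**PROOF OF THEOREM 5.** *Reductions.* It suffices to treat the largest $n$ in each part. We take $p=K+1$ and $X=(V,Z,U)\in\mathbb R^{K-1}\times\mathbb R\times\mathbb R$, where $V$ is absent if $K=1$.

Let $E$ correspond to the coordinates $(V,Z)$ and $E^*$ to $(V,U)$. A star also denotes the exchange of $Z$ and $U$ in a distribution. Since $\ell(E,E^*)=1$ and $\sqrt\ell$ is a distance,

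$$\ell(F,E)+\ell(F,E^*)\ge1/2\quad\text{for every }F. \tag{12}$$

Each construction produces finitely many distributions, with finite support and nonsingular covariance. For larger $p$, we append independent uniform signs to $X$. After multiplying $X$ by a constant depending only on $K$, there is a $\lambda_0(K)>0$ such that (A2) holds with strict inequalities and every informative distribution has $q>4\lambda_0$.

For (i) and (ii), we use the following fact.

> Let $\mathcal A$ and $\mathcal A^*$ be nonempty families of distributions on a finite set. Suppose that every homogeneous polynomial $\Phi$ of degree $n$ with $\Phi\ge0$ on $\mathcal A$ and $\Phi\le0$ on $\mathcal A^*$ vanishes on $\mathcal A\cup\mathcal A^*$. Then some finite mixture of the $P^{\otimes n}$, $P\in\mathcal A$, equals a finite mixture of the $P^{\otimes n}$, $P\in\mathcal A^*$.

Indeed, two disjoint nonempty convex sets in finite dimension are separated by a hyperplane that does not contain both (Rockafellar, 1970, Theorem 11.3). On the simplex, an affine function of $P^{\otimes n}$ is a homogeneous polynomial of degree $n$ in $P$.

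Given two such mixtures, draw the block distributions independently from one or from the other. The stream has the same law in both cases, and (12) gives a risk of at least $1/4$.

In (i) and (ii), we take $V=v_Y$, where $v_0=0$, $v_y=e_y$ for $1\le y<K$, and $v_K=-\sum_{1\le y<K}e_y$. Put $w=(-K,1,\dots,1)$. A vector $(z_y)_{0\le y\le K}$ is an affine function of $v_y$ if and only if $\sum_yw_yz_y=0$.

Let $\pi_y=\mathbb P(Y=y)>0$, and let $Q_y$ be the law of $(Z,U)$ given $Y=y$. Define

$$\gamma=\sum_yw_y\,\mathbb E_{Q_y}(Z,U)'\in\mathbb R^2,\qquad S=\sum_y\pi_y\operatorname{Cov}(Q_y).$$

If $\gamma_1\ne0$, the class means of $(V,Z)$ are affinely independent, so the distribution is informative.

Every homogeneous polynomial of degree $n$ in the joint law can be written

$$\Phi=\sum_{\nu_0+\dots+\nu_K=n}\pi_0^{\nu_0}\cdots\pi_K^{\nu_K}\,\Phi_\nu(Q_0,\dots,Q_K), \tag{13}$$

where $\Phi_\nu$ has degree at most $\nu_y$ in $Q_y$. The monomials in $\pi$ are linearly independent on the simplex.

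*Proof of (i).* Let $n=2K+2$, and let the $Q_y$ be positive on the grid $\{-2,\dots,2\}^2$. Let $\mathcal A$ consist of the distributions with $\gamma=sSe_1$ for some $s\ne0$. Its mirror image $\mathcal A^*$ is given by $\gamma=sSe_2$.

We first check (A3) on $\mathcal A$. Put $\theta=S_{12}/S_{11}$. Since $\gamma_2=\theta\gamma_1$, the class means of $U-\theta Z$ are affine in $v_y$. Subtracting this affine function of $V$ gives a variable $b'X+\text{const}$, with $b\ne0$, whose class means vanish.

This variable is uncorrelated with $h(Y)$ and $V$. Its covariance with $Z$ is $S_{12}-\theta S_{11}=0$. Hence $\Sigma E=b^\perp$ contains the columns of $C$. Also $\gamma_1\ne0$, so every member of $\mathcal A$ is informative.

Let $\Phi\ge0$ on $\mathcal A$ and $\Phi\le0$ on $\mathcal A^*$. Start from a positive distribution with $\gamma=0$. Perturb $Q_0$ in a two-dimensional affine family on which $\gamma$ is a coordinate. By the implicit function theorem, the equation $\gamma=sSe_1$ defines a smooth curve through the starting point, with velocity $Se_1$. This curve lies in $\mathcal A$ for small $s\ne0$. There is a similar curve in $\mathcal A^*$, with velocity $Se_2$.

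By continuity, $\Phi=0$ at the starting point. This point is thus an extremum of $\Phi$ on both curves, and both derivatives vanish. The two velocities are linearly independent, and $\Phi$ vanishes at all positive distributions with $\gamma=0$. So the whole differential of $\Phi$ in $(Q_0,\dots,Q_K)$ vanishes there.

This holds for every $\pi$. By (13), each $\Phi_\nu$ vanishes with its differential where $\gamma=0$. As these are polynomials, the same is true for signed measures $Q_y$ of mass one.

Suppose $\nu_y\le1$ for some $y$, and fix the other arguments. Since $w_y\ne0$, some $Q_y$ gives $\gamma=0$. Then $\Phi_\nu$ is affine in $Q_y$ and vanishes with its differential at one point, so $\Phi_\nu=0$.

Only $\nu=(2,\dots,2)$ remains. For fixed $Q_1,\dots,Q_K$, this term is quadratic in $Q_0$ and vanishes to second order where $\gamma=0$. Therefore

$$\Phi=\pi_0^2\cdots\pi_K^2\;\gamma'\Omega\gamma,$$

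where the symmetric $2\times2$ matrix $\Omega$ depends only on $Q_1,\dots,Q_K$. The two curves now show that, at every positive distribution with $\gamma=0$,

$$(Se_1)'\Omega(Se_1)\ge0\ge(Se_2)'\Omega(Se_2). \tag{14}$$

Fix $Q_1,\dots,Q_K$ close to uniform, and take $\pi_0$ close to one. For $x\in[0,0.9]$, let $Q_0$ put weight $x$ on the uniform law on $\{\pm(1,2)\}$ and weight $1-x$ on a nearly uniform law. Choose the latter continuously in $x$ so that $\gamma=0$.

Then $S_{12}/S_{11}$ is close to $2x/(2-x)$, so it takes every value in $[2/3,3/2]$. By (14), $(1,\theta)\Omega(1,\theta)'\ge0$ for $\theta$ in this interval. Using $\{\pm(2,1)\}$ instead gives the reverse inequality on the same interval. Hence $\Omega=0$ on an open set, and $\Phi=0$ identically.

*Proof of (ii).* Let $n=2K+1$. Given $Y=y$, let $Z$ and $U$ be independent signs with means $z_y,u_y\in(-1,1)$. Let $\mathcal A$ be defined by $w'u=0$ and $w'z\ne0$.

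These distributions are informative and satisfy (1) and (LC) for $E$. Indeed, if $K\ge2$, then $Y$ is a function of $V$, and $\mathbb E(U\mid V,Z)=u_Y$ is affine in $V$. If $K=1$, then $u_0=u_1$ and $U$ is independent of $(Y,Z)$.

Let $\Phi\ge0$ on $\mathcal A$ and $\Phi\le0$ on $\mathcal A^*$, and fix $u$ with $w'u=0$. The points with $w'z=0$ are limits of both families, so $\Phi$ vanishes there. They are minima in $z$, so the gradient in $z$ vanishes too. By (13), the same holds for each $\Phi_\nu$.

Since $n<2(K+1)$, every $\nu$ has an entry $\nu_y\le1$, and $\Phi_\nu$ is affine in $z_y$. As in (i), $\Phi_\nu=0$ for this $u$. Thus $\Phi$ vanishes on $\mathcal A$, and by symmetry on $\mathcal A^*$.

*Proof of (iii).* Let $K\in\{1,2\}$ and $n=2K+2$. We use a linear relation between tensor powers of measures on a line, a device also used by Vandermeulen and Scott (2019). For $y,j\in\{0,\dots,K\}$, now put

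$$b_y=y+2,\qquad v_y=b_y-1/b_y,\qquad s_j=6+2j,\qquad \Pi(\eta)=\prod_{j=0}^K(s_j+\eta).$$

In class $y$, the variable $U$ takes the values $b_y$ and $-1/b_y$, whose midpoint is $v_y/2$. If $K=2$, set $V=v_Y=U-1/U$. For a value $u$ of $U$, write $\eta=1/u\in[-4,1/2]$. For $s\ge5$, put

$$m_s(u)=\Lambda\,\frac{(s+\eta)\,|\eta|}{\Pi(\eta)} .$$

Define a measure $\rho_s$ as follows. For each class $y$ and each of its two values $u$, it gives

- mass $1/|u-v_y/2|$ to $(Z,U)=(v_y/2,u)$;
- mass $m_s(u)-1/|u-v_y/2|$ to $(Z,U)=(u,u)$.

The constant $\Lambda$ is large enough for all masses to be positive. Let $P_s$ be $\rho_s$ normalized. Its covariance is nonsingular, since each class contains three non-collinear points $(Z,U)$ and the $v_y$ are distinct. We check three properties.

*(a) Every $P_s$ satisfies (1) and (LC) for $E$.* Different classes have different values of $Z$, so $Y$ is a function of $Z$. By construction, $\mathbb E(U\mid V,Z)=Z$.

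*(b) Each $P_{s_j}$ also satisfies (1) and (LC) for $E^*$.* The class is a function of $U$ as well, and

$$\mathbb E(U-Z\mid U=u)=\frac{\operatorname{sign}u}{m_s(u)}=\frac{\Pi(\eta)}{\Lambda\,\eta\,(s+\eta)} .$$

For $s=s_j$, this is a polynomial of degree $K$ in $\eta$, divided by $\eta$. It is thus a linear combination of $1/\eta=U$, of $1$ and, if $K=2$, of $\eta=U-V$.

*(c) If $s\notin\{s_0,\dots,s_K\}$, then $P_s$ is informative.* Suppose not. The class means of $(V,Z)$ equal those of $(V,U)$, so some nonzero affine function of $(V,U)$ has mean zero in each class. On the support, it equals $R(\eta)/\eta$ for a nonzero polynomial $R$ of degree at most $K$. Write

$$\psi(\eta)=\frac{(s+\eta)R(\eta)}{\Pi(\eta)}=\alpha+\sum_{j=0}^K\frac{\alpha_j}{s_j+\eta}.$$

The condition in class $y$ reads $\psi(1/b_y)=\psi(-b_y)$. Since $(s_j+1/b_y)(s_j-b_y)=s_j(s_j-1/s_j-v_y)$, it is equivalent to

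$$\sum_{j=0}^K\frac{\alpha_j/s_j}{(s_j-1/s_j)-v_y}=0,\qquad y=0,\dots,K.$$

This system has a nonsingular Cauchy matrix, so all $\alpha_j$ vanish and $(s+\eta)R=\alpha\Pi$. As $\Pi(-s)\ne0$, we get $\alpha=0$ and $R=0$, a contradiction.

Now $\rho_s=\rho_5+(s-5)\delta$, where $\delta$ is a positive measure carried by $\{Z=U\}$. In particular $\delta^*=\delta$. The $n$th finite difference in $s$ gives

$$\underbrace{\sum_{k\text{ even}}\binom nk\rho_{5+k}^{\otimes n}}_{\mathsf E}\;-\;\underbrace{\sum_{k\text{ odd}}\binom nk\rho_{5+k}^{\otimes n}}_{\mathsf O}\;=\;n!\,\delta^{\otimes n}.$$

The right side is invariant under the star. Hence

$$\mathsf E+\mathsf O^*=\mathsf E^*+\mathsf O. \tag{15}$$

The values $5+k$ with $k$ odd are exactly $s_0,\dots,s_K$. By (a) and (b), the left side of (15), once normalized, is the law of a block whose distribution is drawn from a prior satisfying (1) and (LC) for $E$. The right side has the same property for $E^*$. By (c), and since $\mathsf E$ has larger mass than $\mathsf O$, each prior gives weight at least $1/2$ to informative distributions.

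Draw the $T$ block distributions independently from either prior. The stream has the same law in both cases. By (12), for one of the two subspaces the loss is at least $1/4$ with probability at least $1/2$.

By Hoeffding's inequality, at least $T/4$ blocks are informative with probability at least $1-e^{-T/8}\ge3/4$, and (A4) then holds. Both events occur together with probability at least $1/4$. So some stream in $\mathcal M$ has risk at least $1/16$.

*Minimality of $E$.* Let $P$ be one of the distributions used in (ii) or (iii), with $\mathbb E(X\mid B'X)=\chi(B'X)$ for an affine map $\chi$. Define $P^\circ$ by $X=\chi(\xi_1)+(I_p-P_E)\xi_2$, with independent standard Gaussian vectors $\xi_1,\xi_2$, and by

$$\mathbb P(Y=y\mid X)\propto\exp(e_y'B'X),\qquad e_0=0.$$

Under $P^\circ$, the regressor is nondegenerate Gaussian and the log-odds are the coordinates of $B'X$. Every dimension reduction subspace for $P^\circ$ therefore contains $E$.

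Under $(1-\epsilon)P+\epsilon P^\circ$, any nonzero linear projection of $X$ reveals almost surely which component was drawn, because $P$ has finite support. This mixture thus satisfies (1) and (LC), and $E$ is its smallest dimension reduction subspace.

Make this replacement for both $E$ and $E^*$. For small $\epsilon$, it preserves (A2) and the bound on $q$ for informative distributions. It changes the risk by at most $KnT\epsilon$. Letting $\epsilon\to0$ completes the proof. □
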